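# Two Moments Suffice to Undo: Transfer Reinforcement Learning under Nonlinear State Space Transformations

Claude

*Autonomous unpublished manuscript*

## Abstract

Matching feature statistics is a practical way to reuse a policy after its observations change. The LUMOS algorithm learns an *undo map* from target to source features by matching $M$ coordinatewise moments along open-loop rollouts, and its guarantee covers linear maps. We ask how large $M$ must be when the map is nonlinear. We show that two moments suffice for rational dynamics with actuator noise, and for arbitrary bounded drift with additive control. The noise may be a Gaussian plus any bounded variable. Every measurable map of polynomial growth whose means and variances are off by $\varepsilon$ has mean squared error at most $\varepsilon^{1-C/\log\log(1/\varepsilon)}$, however weak the actions are. For weak actions this rate is sharp up to the constant $C$, for every fixed $M\ge2$. For strong actions the error is $O(\varepsilon)$. In contrast, one moment may not identify the map at all. If "rational" is relaxed to "analytic", no finite number of moments guarantees a polynomial rate. As a consequence, we obtain a transfer guarantee for the unmodified LUMOS objective with nonlinear maps.

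## 1 Introduction

Policies trained by reinforcement learning (RL) are tied to the sensors they were trained with. When the sensors change, the control problem stays the same, but the policy can no longer read its input. One remedy is to learn an undo map that converts new observations into old ones (Gupta et al., 2022).

Mahajan, Pacchiano and Zhang (2026) give a simple method for this, LUMOS. It plays the same open-loop actions in both tasks and matches the first $M$ moments of each feature coordinate at each timestep. It needs neither rewards nor paired observations. Their theorem treats linear maps and uses only means. Their experiments include neural networks and use $M\le2$, and in one ablation $M=2$ clearly outperforms $M=1$.

For nonlinear maps, the method is motivated by the fact that all moments together determine a bounded distribution. This leaves two gaps. The algorithm uses only a few moments, one coordinate at a time. Also, a map can produce the right distribution while sending individual states to the wrong place. We therefore ask:

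> *How many moments must be matched before a small loss forces a nonlinear undo map to be correct?*

One might expect the number to grow with the complexity of the map or with the desired accuracy. For a broad class of control systems it does neither. The reason is an exact identity that expresses the paired squared error through unpaired means and variances.

We make three contributions:

I. We derive this identity for arbitrary noise with finite moments, and use it to prove that two moments control the error of a candidate map (Sections 3.1 and 3.2).

II. We deduce a performance bound for LUMOS with $M=2$. The number of action sequences it needs does not depend on the accuracy (Section 3.3).

III. We show that the number of moments and the rate are optimal, and that analyticity cannot replace the algebraic assumption (Section 4).

## 2 Problem Setup

**Tasks.** The source and target are the same MDP, with horizon $H$ and bounded rewards. They are observed through features $\phi_S:\mathcal S\to\mathbb R^{d_S}$ and $\phi_T:\mathcal S\to\mathbb R^{d_T}$. An unknown map satisfies $\phi_S=U_\star\circ\phi_T$. The source is known, and target rewards are not observed.

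**Truncated Undo Discrepancy.** A *probe* is an open-loop action sequence $a$ of length $H^\dagger\le H$, drawn uniformly. For a random vector $Y$, let $c_1(Y)=\mathbb EY$. For $j\ge2$, let $c_j(Y)$ list the $j$-th central moments of its coordinates. The population loss of LUMOS is

$$
\ell_M(U,a)\triangleq\sum_{h=0}^{H^\dagger-1}\sum_{j=1}^M\big\|c_j(\phi_S(s_h))-c_j(U(\phi_T(s_h)))\big\|_2,\qquad \mathcal D_M(U)\triangleq\mathbb E_a\,\ell_M(U,a),
$$

where the moments are taken under the probe $a$.

**Structure of the Source.** Our structural assumption concerns only the source.

**Assumption 2.1 (Rational shift structure at step $h<H^\dagger$).** There is a measurable map $\mathsf s$ such that, under every probe,

$$s_h=\mathsf s(x),\qquad x=m(a)+W+\xi\in\mathbb R^D,$$

and the following hold.

1. The noise terms $\xi\sim\mathcal N(0,I)$ and $W$ are independent. The law of $W$ does not depend on $a$, with $\mathbb EW=0$ and $\|W\|_\infty\le L$.
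2. The law of $m(a)$ is at least $\kappa>0$ times the uniform law on $[-r,r]^D$, for some $r>0$.
3. The function $G\triangleq\phi_S\circ\mathsf s$ equals $P/R$. Here $R$ and the coordinates of $P$ are polynomials of degree at most $k$, with $k\ge1$ and $R\ge1$.

Any rational function whose denominator has no real zero can be written with $R\ge1$. This is because continuous semialgebraic functions grow at most polynomially (Bochnak et al., 1998, Proposition 2.6.2).

**Examples.** Let actions range over a cube centered at zero. Let $Z_h=w_h+\sigma\xi_h$ be i.i.d., where $\sigma>0$, $w_h$ is bounded and centered, and $\xi_h$ is an independent standard Gaussian. Let $\phi_S$ be rational with a zero-free denominator. Two classes satisfy Assumption 2.1 with $\kappa=1$.

- **(A) Rational dynamics with actuator noise.** Here $s_{h+1}=F(s_h,a_h+Z_h)$, with $s_0$ fixed and $F$ rational with a zero-free denominator. For each $h\ge1$, take $x=(a_t+Z_t)_{t<h}/\sigma$. This includes all polynomial systems, even unstable or underactuated ones.
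- **(B) Additive control.** Here $s_{h+1}=F(s_h)+a_h+Z_h$, with $s_0=Z_{-1}$ and $F$ any bounded measurable function. Take $h=1$ and $x=(s_1-\mathbb EF(s_0))/\sigma$. The random drift $F(s_0)$ becomes part of $W$.

**Objective.** For a measurable candidate $U$, write $f\triangleq U\circ\phi_T\circ\mathsf s$. We call $U$ *admissible* if $\|f(x)\|\le B(1+\|x\|)^B$ for a fixed $B$. It need not be continuous or invertible. We want to bound the *decoding error*

$$\mathcal E_h(U)\triangleq\mathbb E\,\|f(\xi)-G(\xi)\|_2^2$$

in terms of $\mathcal D_M(U)$. In classes (A) and (B), this also controls the error under every closed-loop policy (Appendix B).

## 3 Undoing with Two Moments

We first express the decoding error through means and variances (Section 3.1). We then extend the resulting bound to arbitrarily weak probes (Section 3.2) and apply it to policy transfer (Section 3.3). Proofs are in Appendix B.

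### 3.1 An Identity for the Decoding Error

Fix one feature coordinate, so that $f$ and $G$ are scalar. For noise $Z$, write $Tu(m)\triangleq\mathbb E\,u(m+Z)$. Two-moment matching measures $T(f-G)$ and $T(f^2-G^2)$. The squared error also involves the product $fG$, which is never observed.

Suppose that $G(x)=x$, and draw the shift $m$ as an independent copy $Z'$ of the noise. By symmetry, $\mathbb E[Z'\mid Z+Z']=(Z+Z')/2$. Thus twice the shift is an unbiased label for the state, and

$$\mathbb E\,(f-G)^2(Z+Z')=\mathbb E\big[T(f^2-G^2)(Z')-4Z'\,T(f-G)(Z')\big].$$

The same symmetry underlies the Noisier2Noise denoiser (Moran et al., 2020). For degree $k$ we use $k+1$ copies of the noise. Every monomial then omits some copy, and that copy can play the role of the environment's noise.

**Theorem 3.1 (Two-Moment Identity).** *Let $Z$ be any random vector with all moments finite. Let $S_0=0,S_1,\dots,S_{k+1}$ be the partial sums of independent copies of $Z$, and set $\nu_j=(-1)^{k-j}\binom{k+1}{j}$. For $G=P/R$ as in Assumption 2.1 and every measurable $f$ of polynomial growth,*

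$$
\mathbb E\big[(R(f-G)^2)(S_{k+1})\big]=\sum_{j=0}^k\nu_j\,\mathbb E\Big[R(S_j)\,T(f^2-G^2)(S_k)-2P(S_j)\,T(f-G)(S_k)\Big].
$$

The identity does not invert $T$, and it holds even when $T$ has a kernel.

### 3.2 Stability of the Undo Discrepancy

Theorem 3.1 uses shifts as large as $k$ copies of the noise, which the actions may be unable to produce. With a Gaussian component, however, the moments are entire functions of the shift. They can therefore be extrapolated at a small cost.

**Theorem 3.2 (Two Moments Suffice).** *Under Assumption 2.1, there is a constant $C$ such that the following hold for every admissible $U$ and every $M\ge2$.*

1. *If $0<\varepsilon\le e^{-3}$ and $\mathcal D_M(U)\le\varepsilon$, then*
$$\mathcal E_h(U)\le\varepsilon^{\,1-C/\log\log(1/\varepsilon)}.$$
*The same bound holds if we only know that $\Pr_a[\ell_2(U,a)>\varepsilon]\le\kappa/2$.*

2. *If $r>kL$, then $\mathcal E_h(U)\le C\,\mathcal D_M(U)$.*

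*The constant depends only on $D,d_S,k,L,r,\kappa,B,P$ and $R$.*

In particular, $\mathcal D_2(U)=0$ forces $f=G$ almost everywhere. The bound is uniform over the law of $W$, the target features and their dimension. It uses no correlations between coordinates or between timesteps.

### 3.3 Policy Transfer

We replace linear-$Q^\star$ realizability by a Lipschitz condition.

**Assumption 3.3 (Lipschitz $Q^\star$).** For each $h$, $Q^\star_h(s,a)=q_h(\phi_S(s),a)$. The function $q_h$ is continuous on $\mathbb R^{d_S}\times\mathcal A$ and $K$-Lipschitz in its first argument.

**Learning Algorithm.** Let $\mathcal U\ni U_\star$ be a finite class whose members satisfy $\|U(\phi_T(s))\|\le B(1+\|s\|)^B$. Draw $N$ probes and run each one $n$ times in the target. Let $\widehat U\in\mathcal U$ minimize the LUMOS loss with $M=2$, summed over the probes, using exact source moments and empirical target moments. The policy $\hat\pi$ is greedy for $q_h(\widehat U(\phi_T(s)),\cdot)$.

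**Theorem 3.4 (Performance Bound for Nonlinear Undo Maps).** *Consider class (A) with $H^\dagger=H$, or class (B) with $H^\dagger=2$, under Assumption 3.3. There is a constant $C$ with the following property. Let $\delta\in(0,1)$ and $N\ge8\log(3|\mathcal U|/\delta)$, and suppose that*

$$\varepsilon_n\triangleq C\log^C(3Nn/\delta)\sqrt{\frac{\log(3|\mathcal U|)}{n}}\le e^{-3}.$$

*Then, with probability at least $1-\delta$,*

$$V_T^\star-V_T^{\hat\pi}\le CKH\,\varepsilon_n^{\,1/2-C/\log\log(1/\varepsilon_n)}.$$

*The constant depends only on the source and $B$. In class (B) it does not depend on $H$.*

For a fixed class and confidence level, suboptimality $\Delta$ therefore takes $\Delta^{-4-o(1)}$ reward-free episodes. Higher accuracy requires more repetitions, but no additional action sequences.

## 4 Evaluating the Bounds

We use explicit constructions to address four questions: (i) Could means alone suffice? (ii) Could more moments give an exponent above one? (iii) Is the $1/\log\log$ loss necessary? (iv) Could analyticity replace rationality?

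### 4.1 Environments

We use the scalar system $s_0=Z_{-1}$, $s_{h+1}=a_h+Z_h$, where $a_h\in[-r,r]$ and the $Z_h$ are independent copies of $W+\xi$. The features are $\phi_T(s)=s$ and $\phi_S(s)=G(s)$, so a candidate is a function $f$. We fix $H^\dagger\ge2$ and write $\mathcal E(f)=\mathbb E(f-G)^2(\xi)$.

### 4.2 Results

**Theorem 4.1 (Sharpness).** *Fix $L,r>0$ and $M\ge2$. In parts (i)–(iii), let $G(x)=x$ and let $\lambda>0$ be sufficiently small.*

*(i) If $W$ is uniform on $\{\pm L\}$, some $f$ has $\mathcal D_1(f)=0$ and $\mathcal E(f)>0$.*

*(ii) For every $W$, some $f$ has $\mathcal E(f)\ge\lambda/2$, while $\mathcal D_M(f)\le C\lambda$ and $\mathcal D_1(f)\le C\exp(-\lambda^{-1/2}/4)$.*

*(iii) If $L>(M-1)r$, there are $W$ and $c>0$, independent of $\lambda$, for which some $f$ has*
$$\mathcal E(f)\ge\lambda/2,\qquad \mathcal D_M(f)\le\lambda^{1+c/\log\log(1/\lambda)}.$$

*(iv) There are an entire function $G$ and maps $f_j$ with $\mathcal E(f_j)\to0$ such that $\mathcal D_M(f_j)^\theta/\mathcal E(f_j)\to0$ for every $W$, every $M$ and every $\theta>0$.*

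*All of these maps are smooth, with derivative in $[1/2,3/2]$ and value at zero in $[-1,1]$.*

The proof is in Appendix C. Together with Theorem 3.2, this gives the following worst-case errors over noise laws and admissible maps with $\mathcal D_M\le\varepsilon$.

| Source features | Moments and probe range | Worst-case decoding error |
|---|---|---|
| $G(x)=x$ | $M=1$, any $r$ | does not tend to zero |
| $G(x)=x$ | $M\ge2$, $r>L$ | $\Theta(\varepsilon)$ |
| $G(x)=x$ | $M\ge2$, $r<L/(M-1)$ | $\varepsilon^{1-\Theta(1/\log\log(1/\varepsilon))}$ |
| a suitable entire $G$ | any $M$, any $r$ | not $O(\varepsilon^\theta)$ for any $\theta>0$ |

**Effect of the number of moments.** For $G(x)=x$, the limiting exponent is zero at $M=1$ and one for every $M\ge2$. Part (ii) shows that means give no polynomial rate even when they do identify the map.

**Effect of the probe range.** For $M=2$, the rate changes exactly at $r=L$. Below this threshold the Gaussian component is essential. Without it, and with $W=\pm L$, the map $x\mapsto x-2L\operatorname{sign}(x)$ preserves every open-loop marginal.

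## 5 Related Work

**Undo Maps and Distribution Matching.** Gupta et al. (2022) introduced undo maps. Mahajan et al. (2026) built LUMOS on the central moment discrepancy of Zellinger et al. (2017). Zellinger et al. (2021) control distances between smooth, nearly maximum-entropy densities using finitely many moments, but do not recover a map. Shrestha and Fu (2024) and Botvinick-Greenhouse and Yang (2026) identify maps from several full distributions.

**Recovering Latent States.** The closest result is that of Saengkyongam et al. (2024). They identify an encoder up to an affine map from conditional means under additive actions. They do not need a known source. However, they require Lipschitz encoders and noise with a zero-free characteristic function, and they give no rate. Mhammedi et al. (2020) learn decoders for unknown stable linear systems with Gaussian noise, with polynomial dependence on the dimension. Klindt et al. (2026) and Zhang et al. (2026) analyze predictive objectives for Gaussian latent states. Nicollier et al. (2026) treat other latent geometries under a spectral condition. These predictive objectives couple different timesteps.

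**Statistical Tools.** For $W=0$ and linear $G$, our argument is a form of the classical Gaussian risk calculations of Hodges and Lehmann (1951) and Stein (1981). Bondesson (1975) shows how zeros of the characteristic function govern minimum-variance unbiased estimation in location families. Extrapolating entire functions through truncated expansions is standard; see Batenkov et al. (2019).

Our contribution is a sharp quantitative bound from two marginal moments. It allows nonlinear dynamics, discontinuous candidates, and noise for which means are not identifying.

## 6 Concluding Discussion

We showed that two moments are necessary and sufficient for stable recovery of nonlinear undo maps over sources with rational shift structure. We also determined the worst-case rate for strong probes and for sufficiently weak ones.

The results are sharp in the accuracy, but the constants can be very large. They grow at least exponentially with the dimension in our proof, and in class (A) they depend on the horizon. We assume exact minimization and do not claim that the sample exponent in Theorem 3.4 is optimal. Our assumptions require continuous actions, so they do not cover the discrete-action benchmarks of Mahajan et al. (2026). Whether the error is $O(\varepsilon)$ when $L/(M-1)\le r\le L$ remains open.

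## References

- D. Batenkov, L. Demanet, H. Mhaskar. Stable soft extrapolation of entire functions. *Inverse Problems*, 2019.
- J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
- L. Bondesson. Uniformly minimum variance estimation in location parameter families. *Ann. Statist.*, 1975.
- J. Botvinick-Greenhouse, Y. Yang. On the unique recovery of transport maps and vector fields from finite measure-valued data. arXiv:2604.07671, 2026.
- Yu. Brudnyi, M. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Math. USSR-Izv.*, 1973.
- A. Gupta, T. Moskovitz, D. Alvarez-Melis, A. Pacchiano. Transfer RL via the undo maps formalism. arXiv:2211.14469, 2022.
- J. Hodges, E. Lehmann. Some applications of the Cramér–Rao inequality. *Second Berkeley Symposium*, 1951.
- D. Klindt, Y. LeCun, R. Balestriero. When does LeJEPA learn a world model? arXiv:2605.26379, 2026.
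- M. Mahajan, A. Pacchiano, X. Zhang. Learning to undo: Transfer reinforcement learning under state space transformations. arXiv:2611.23081, 2026.
- Z. Mhammedi et al. Learning the linear quadratic regulator from nonlinear observations. *NeurIPS*, 2020.
- N. Moran, D. Schmidt, Y. Zhong, P. Coady. Noisier2Noise: Learning to denoise from unpaired noisy data. *CVPR*, 2020.
- L. Nicollier et al. Beyond Gaussian worlds: Latent geometry matters for JEPAs. arXiv:2609.21656, 2026.
- T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.
- S. Saengkyongam, E. Rosenfeld, P. Ravikumar, N. Pfister, J. Peters. Identifying representations for intervention extrapolation. *ICLR*, 2024.
- S. Shrestha, X. Fu. Towards identifiable unsupervised domain translation: A diversified distribution matching approach. *ICLR*, 2024.
- C. Stein. Estimation of the mean of a multivariate normal distribution. *Ann. Statist.*, 1981.
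- W. Zellinger et al. Central moment discrepancy (CMD) for domain-invariant representation learning. *ICLR*, 2017.
- W. Zellinger, B. Moser, S. Saminger-Platz. On generalization in moment-based domain adaptation. *Ann. Math. Artif. Intell.*, 2021.
- X. Zhang, Y. Guan, B. Zhang, H. Li, Y.-Q. Zhang, S. E. Li. On the identifiability of controlled world models. arXiv:2607.22430, 2026.

## A Table of Contents

- Appendix B proves Theorems 3.1, 3.2 and 3.4.
- Appendix C proves Theorem 4.1.

Constants $C$ may change from line to line.

## B Proofs of the Upper Bounds

**Proof Structure.**

1. Leave one copy of the noise out, so that polynomially weighted averages of $u$ become averages of $Tu$.
2. Integrate by parts in the Gaussian noise, so that only bounded shifts are needed.
3. Extrapolate from the probed shifts to those bounded shifts.
4. Pass to samples and to closed-loop policies.

We work with one coordinate at a time. With $u_1=f-G$ and $u_2=f^2-G^2$,

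$$R(f-G)^2=Ru_2-2Pu_1.\tag{1}$$

In the three lemmas, $p$ is a polynomial of degree at most $k$, and $u$ is measurable with polynomial growth.

**Lemma B.1 (Leave One Out).** *In the setting of Theorem 3.1, for every $y\in\mathbb R^D$,*

$$\mathbb E[(pu)(y+S_{k+1})]=\sum_{j=0}^k\nu_j\,\mathbb E[p(y+S_j)\,Tu(y+S_k)].$$

Theorem 3.1 follows by applying this with $y=0$ to both terms of (1). From now on, $T$ refers to the noise $W+\xi$, and $\tilde u(y)\triangleq\mathbb E\,u(y+\xi)$.

**Lemma B.2 (Integration by Parts).** *Let $p_\alpha(y)=\mathbb E\,\partial^\alpha p(y+\xi)/\alpha!$, a polynomial of degree at most $k$. Then*

$$\mathbb E[(pu)(y+\xi)]=\sum_{|\alpha|\le k}p_\alpha(y)\,\partial^\alpha\tilde u(y).\tag{2}$$

*If $V_j$ are the partial sums of independent copies of $W$, independent of $\xi$, then*

$$\mathbb E[(pu)(y+V_{k+1}+\xi)]=\sum_{|\alpha|\le k}\sum_{j=0}^k\nu_j\,\mathbb E[p_\alpha(y+V_j)\,\partial^\alpha Tu(y+V_k)].\tag{3}$$

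**Lemma B.3 (Extrapolation).** *Suppose that $|Tu|\le\eta$ on at least half the volume of $[-r,r]^D$. For every integer $t\ge1$, every $|\alpha|\le k$ and every $\|m\|_\infty\le kL$,*

$$|\partial^\alpha Tu(m)|\le C^t\big(\eta+t^{-t/2}\big).$$

*The constant depends only on $D,k,L,r$ and the growth bound of $u$.*

**Proof of Theorem 3.2.** Let $\mu_T,v_T$ be the mean and variance of $f(m+W+\xi)$, and let $\mu_S,v_S$ be those of $G(m+W+\xi)$. Then

$$Tu_1=\mu_T-\mu_S,\qquad Tu_2=(v_T-v_S)+(\mu_T+\mu_S)\,Tu_1.$$

Both means are bounded on $[-r,r]^D$ by the growth bounds. Hence, whenever $m(a)$ lies in this cube,

$$|Tu_1(m(a))|+|Tu_2(m(a))|\le C\,\ell_2(U,a).\tag{4}$$

Next, let $V$ be bounded, centered and independent of $\xi$. By Jensen's inequality, the density of $V+\xi$ relative to that of $\xi$ satisfies $\mathbb E\,e^{V\cdot x-\|V\|^2/2}\ge e^{-\mathbb E\|V\|^2/2}$. Since $R\ge1$,

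$$\mathbb E(f-G)^2(\xi)\le e^{\mathbb E\|V\|^2/2}\;\mathbb E\big[(R(f-G)^2)(V+\xi)\big].\tag{5}$$

*Part 1.* Either hypothesis implies $\Pr_a[\ell_2>2\varepsilon/\kappa]\le\kappa/2$; for the first, use $\mathcal D_2\le\mathcal D_M$ and Markov's inequality. By (4) and Assumption 2.1(2), both $|Tu_i|$ are at most $C\varepsilon$ on half of the cube.

Apply (3) with $y=0$ to both terms of (1), and bound the derivatives by Lemma B.3. Then (5), with $V=V_{k+1}$, gives

$$\mathbb E(f-G)^2(\xi)\le C^t\big(\varepsilon+t^{-t/2}\big).$$

Let $\Lambda=\log(1/\varepsilon)\ge3$ and $t=\lceil4\Lambda/\log\Lambda\rceil$. Since $t\ge\sqrt\Lambda$, we have $t^{-t/2}\le e^{-(t/4)\log\Lambda}\le\varepsilon$. The bound is therefore at most $\varepsilon\,e^{C\Lambda/\log\Lambda}$. Summing over coordinates proves part 1.

*Part 2.* Draw $y$ independently from a smooth even density $\rho$ supported in $\{\|y\|_\infty\le r-kL\}$, and average (3) over $y$. Conditional on the copies of $W$, integration by parts bounds each term by

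$$|\nu_j|\int\big|\partial_y^\alpha\big(\rho(y)\,p_\alpha(y+V_j)\big)\big|\,|Tu(y+V_k)|\,dy\le C\int_{[-r,r]^D}|Tu|.$$

For $u=u_1$ and $u=u_2$, this is at most $C\mathcal D_2(U)$ by (4) and Assumption 2.1(2). Now use (1) and (5) with $V=y+V_{k+1}$, and sum over coordinates. ∎

**Proof of Lemma B.1.** Write $Y_1,\dots,Y_{k+1}$ for the copies of $Z$. Taking $k+1$ finite differences annihilates $p$, so

$$p(y+S_{k+1})=\sum_{I\subsetneq[k+1]}(-1)^{k-|I|}\,p\Big(y+\sum_{i\in I}Y_i\Big).$$

Multiply by $u(y+S_{k+1})$ and take expectations. By exchangeability, each $I$ of size $j$ may be replaced by $\{1,\dots,j\}$. Since $j\le k$, the polynomial factor then does not involve $Y_{k+1}$. Integrating out $Y_{k+1}$ gives the claim. ∎

**Proof of Lemma B.2.** The Hermite expansion of $p(y+\xi)$ in $\xi$ is $\sum_\alpha p_\alpha(y)\mathrm{He}_\alpha(\xi)$. Differentiating the Gaussian density gives $\mathbb E[\mathrm{He}_\alpha(\xi)u(y+\xi)]=\partial^\alpha\tilde u(y)$. This proves (2).

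For (3), apply (2) at $y+V_{k+1}$. Then apply Lemma B.1, with noise $W$, to each pair $(p_\alpha,\partial^\alpha\tilde u)$. Finally, use $\mathbb E\,\partial^\alpha\tilde u(m+W)=\partial^\alpha Tu(m)$. ∎

**Proof of Lemma B.3.** The formula

$$Tu(z)=\mathbb E\big[u(W+\xi)\,e^{z\cdot\xi-z\cdot z/2}\big]$$

extends $Tu$ to an entire function on $\mathbb C^D$. Cauchy–Schwarz gives $|Tu(z)|\le Ce^{\|z\|^2/2}$. Apply Cauchy's estimate to $\zeta\mapsto Tu(\zeta z)$ on the circle $|\zeta|=\sqrt j/\|z\|$. It bounds the homogeneous Taylor term of degree $j\ge1$ by $C(e\|z\|^2/j)^{j/2}$.

Let $\Pi$ be the Taylor polynomial of degree $t$, and let $\Omega$ be the polydisc $\|z\|_\infty\le r+kL+1$. Using $j^j\ge t^t(j-t)^{j-t}$,

$$\sup_\Omega|Tu-\Pi|\le\sum_{j>t}C^jj^{-j/2}\le C^tt^{-t/2}.$$

We use two classical inequalities for polynomials of degree at most $t$.

- For a convex body $\mathcal V\subset\mathbb R^D$ and a measurable $E\subset\mathcal V$, we have $\sup_{\mathcal V}|\Pi|\le(4D|\mathcal V|/|E|)^t\sup_E|\Pi|$ (Brudnyi and Ganzburg, 1973).
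- A univariate polynomial bounded by $1$ on $[-1,1]$ is bounded by $(2|\zeta|+1)^t$ at every $\zeta\in\mathbb C$ (Bernstein's lemma).

On half of the cube, $|\Pi|\le\eta+C^tt^{-t/2}$. The first inequality extends this to the whole cube. The second, applied in each variable, extends it to $\Omega$. Each step costs a factor $C^t$. Hence $\sup_\Omega|Tu|\le C^t(\eta+t^{-t/2})$. Cauchy's estimate on the unit polydisc around $m$ bounds the derivatives. ∎

**Proof of Theorem 3.4.**

*Empirical moments.* Let $\Xi$ collect the Gaussian noise of one rollout. For $h<H^\dagger$, every coordinate of $U(\phi_T(s_h))$ and its square are bounded by $C(1+\|\Xi\|)^C$, uniformly in $U$ and the probe.

Choose $\tau=C\sqrt{\log(3Nn/\delta)}$ so that $\Pr(\|\Xi\|>\tau)\le(\delta/(3Nn))^2$. With probability at least $1-\delta/3$, all rollouts have $\|\Xi\|\le\tau$. By Cauchy–Schwarz, truncating to this event changes each raw population moment by at most $C/n$.

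Condition on the probes and apply Hoeffding's inequality to the $2NH^\dagger d_S|\mathcal U|$ truncated raw moments. Converting them to variances costs a factor $C\tau^C$. With probability at least $1-2\delta/3$, every empirical loss is then within $\varepsilon_n/8$ of $\ell_2(U,a^{(i)})$. Since $\ell_2(U_\star,\cdot)=0$,

$$\frac1N\sum_{i=1}^N\ell_2(\widehat U,a^{(i)})\le\varepsilon_n/4.\tag{6}$$

*Unseen probes.* Call $U$ *bad* if $\Pr_a[\ell_2(U,a)>\varepsilon_n]>1/2$. By Hoeffding's inequality, with probability at least $1-|\mathcal U|e^{-N/8}\ge1-\delta/3$, every bad $U$ has loss above $\varepsilon_n$ on more than $N/4$ probes. By (6), $\widehat U$ is then not bad. Theorem 3.2 with $\kappa=1$ gives

$$\mathcal E_h(\widehat U)\le\bar{\mathcal E}\triangleq\varepsilon_n^{1-C/\log\log(1/\varepsilon_n)}.$$

This holds for $1\le h<H$ in class (A), and for $h=1$ in class (B).

*Closed-loop policies.* Let $e(s)=\|\widehat U(\phi_T(s))-\phi_S(s)\|$. Consider any mixture of Gaussians $\mathcal N(v,I)$ with $\|v\|\le b$. By Jensen's inequality, its density relative to $\mathcal N(0,I)$ has second moment at most $e^{b^2}$.

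In class (B), $(s_h-\mathbb EF(s_0))/\sigma$ is such a mixture under every policy and for every $h\ge0$, with $b$ independent of $H$. Cauchy–Schwarz gives $\mathbb E_\pi e(s_h)\le e^{b^2/2}\bar{\mathcal E}^{1/2}$.

In class (A), each $(a_t+Z_t)/\sigma$ is such a mixture conditional on the earlier ones. Integrating out the last variable first, the joint density ratio has second moment at most $e^{Hb^2}$. Hence $\mathbb E_\pi e(s_h)\le e^{Hb^2/2}\bar{\mathcal E}^{1/2}$ for $h\ge1$. The initial state is deterministic, so $e(s_0)\le\ell_2(\widehat U,a)$ for every $a$, and (6) bounds it.

*Performance.* Telescoping the Bellman equation and using that $\hat\pi$ is greedy,

$$V_T^\star-V_T^{\hat\pi}=\sum_{h<H}\mathbb E_{\hat\pi}\Big[\max_aQ_h^\star(s_h,a)-Q_h^\star(s_h,a_h)\Big]\le2K\sum_{h<H}\mathbb E_{\hat\pi}\,e(s_h).$$

Substituting the bounds above finishes the proof. ∎

## C Proof of Theorem 4.1

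**Proof Structure.**

1. Hide an error from the means with a periodic perturbation.
2. Observe that a fast, small oscillation affects the other moments only at second order.
3. Cancel that second-order effect with a smaller, slowly varying correction.
4. For analytic features, reverse an oscillation that the source already contains.

Every state has the law of $m+W+\xi$ for some $|m|\le r$. Central moments are polynomials in raw moments, and the raw moments below are uniformly bounded. Therefore

$$\mathcal D_M(f)\le C\max_{j\le M}\,\sup_{|m|\le r}|T(f^j-G^j)(m)|.\tag{7}$$

We also use that, for $|y|\le r+L$, $l\le M$ and real $\omega$,

$$\big|\mathbb E\,(y+\xi)^le^{i\omega(y+\xi)}\big|=e^{-\omega^2/2}\big|\mathbb E(y+\xi+i\omega)^l\big|\le Ce^{-\omega^2/4}.\tag{8}$$

**Part (i).** Take $f(x)=x+(L/\pi)\sin(\pi x/(2L))$. The perturbation has opposite values at $y+L$ and $y-L$, so it has mean zero under every probe. Clearly $\mathcal E(f)>0$.

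**Part (ii).** Let $\chi$ be smooth with $|\chi|,|\chi'|\le\lambda^{-1/4}$, and set

$$f=x+g,\qquad g(x)=\sqrt{2\lambda}\cos(\lambda^{-1/4}x)-\tfrac\lambda2\chi(x).$$

Then $|g|\le2\sqrt\lambda$ and $|g'|\le2\lambda^{1/4}$. Moreover,

$$g^2=\lambda+\lambda\cos(2\lambda^{-1/4}x)+O(\lambda^{5/4}),$$

so $\mathcal E(f)\ge\lambda/2$ for small $\lambda$.

For $j\le M$, put $p(x)=jx^{j-1}$. The binomial theorem gives

$$f^j-x^j=pg+\tfrac12p'g^2+O\big(\lambda^{3/2}(1+|x|)^M\big).$$

By (8), the cosine terms are negligible. Uniformly over $|m|\le r$,

$$T(f^j-x^j)(m)=\tfrac\lambda2\,T(p'-\chi p)(m)+O(\lambda^{5/4}).\tag{9}$$

Take $\chi=0$. Then (7) and (9) give $\mathcal D_M(f)\le C\lambda$, and (8) gives the bound on $\mathcal D_1(f)$.

**Part (iii).** We choose $\chi$ so that the main term of (9) nearly vanishes.

Let $W$ be uniform on equally spaced points $-L=y_1<\dots<y_M=L$. By Lagrange interpolation, there are real numbers $\beta_i$ with

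$$\sum_i\beta_i\,q(y_i)=\sum_iq'(y_i)\quad\text{for every polynomial }q\text{ of degree less than }M.\tag{10}$$

Choose $r<r''<r'<L/(M-1)$. The closed complex discs $\mathcal K_i$ of radius $r'$ around the points $y_i$ are disjoint.

The Bernstein–Walsh theorem applies to a function holomorphic near a compact set with connected complement. It gives uniform approximations on that set by polynomials of degree at most $t$, with error $C\vartheta^t$ for some $\vartheta\in(0,1)$ (Ransford, 1995, Theorem 6.3.1). Hence there are polynomials $\Pi_t$ with $|\Pi_t-\beta_i|\le C\vartheta^t$ on each $\mathcal K_i$. Averaging with $\overline{\Pi_t(\bar z)}$ makes their coefficients real. By Cauchy's estimates on $\mathcal K_1$, the absolute values of the coefficients sum to at most $C^t$.

Expand

$$\Pi_t\big(t\sin(z/t)\big)=\sum_{|l|\le t}b_le^{ilz/t},\qquad\sum_l|b_l|\le(Ct)^t,$$

and define the real function

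$$\chi(x)=\sum_{|l|\le t}b_l\,e^{l^2/(2t^2)}\,e^{ilx/t}.$$

Its Gaussian smoothing is $\tilde\chi(z)=\Pi_t(t\sin(z/t))$, and $|\chi|,|\chi'|\le2(Ct)^t$.

Let $\Lambda=\log(1/\lambda)$ and $t=\lfloor\Lambda/(4\log\Lambda)\rfloor$. For small $\lambda$, we have $2(Ct)^t\le\Lambda^t\le\lambda^{-1/4}$. Thus (9) applies to this $\chi$.

For large $t$, the map $z\mapsto t\sin(z/t)$ sends the disc of radius $r''$ around $y_i$ into $\mathcal K_i$. By Cauchy's estimates, $\tilde\chi-\beta_i$ and its first $M$ derivatives are $O(\vartheta^t)$ on $y_i+[-r,r]$. Apply (2), and then (10) with $q=\tilde p(m+\cdot)$:

$$T(\chi p)(m)=\frac1M\sum_i\beta_i\,\tilde p(m+y_i)+O(\vartheta^t)=\frac1M\sum_i\tilde p\,'(m+y_i)+O(\vartheta^t)=T(p')(m)+O(\vartheta^t).$$

By (7) and (9),

$$\mathcal D_M(f)\le C\big(\lambda\vartheta^t+\lambda^{5/4}\big)\le\lambda^{1+c/\log\log(1/\lambda)}.$$

**Part (iv).** Let $\omega_1=4$, $\omega_{j+1}=\omega_j^2$ and $\eta_j=\exp(-\omega_j^{3/2})$. Define

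$$G(x)=x+\sum_{j\ge1}\eta_j\cos(\omega_jx),\qquad f_j(x)=G(x)-2\eta_j\cos(\omega_jx).$$

The series converges locally uniformly on $\mathbb C$, so $G$ is entire. Since $\sum_j\omega_j\eta_j<1/2$, all these maps have derivative in $[1/2,3/2]$. Also $2\eta_j^2\le\mathcal E(f_j)\le4\eta_j^2$.

Fix $M$, and take $j$ so large that $M\omega_{j-1}\le\omega_j/2$. Dropping the terms of index above $j$ from both maps changes their first $M$ raw moments by $O(e^{-\omega_j^3})$. What remains is $A+b$ and $A-b$, where

$$A=x+\sum_{i<j}\eta_i\cos(\omega_ix),\qquad b=\eta_j\cos(\omega_jx).$$

For $l\le M$, the difference $(A+b)^l-(A-b)^l$ contains only odd powers of $b$. Their frequencies are odd multiples of $\omega_j$. The difference is therefore a combination of terms $x^{l'}e^{i\omega x}$ with $l'\le M$ and $|\omega|\ge\omega_j/2$. The absolute values of its coefficients have a sum bounded independently of $j$.

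By (7) and (8), $\mathcal D_M(f_j)\le Ce^{-\omega_j^2/16}$. Since $\mathcal E(f_j)\ge2e^{-2\omega_j^{3/2}}$, the ratio $\mathcal D_M(f_j)^\theta/\mathcal E(f_j)$ tends to zero for every $\theta>0$. ∎
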